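# GREAT SPHERES AS INITIAL SETS FOR LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES: THE SHARP FACTOR $k$ FOR CONVEX FUNCTIONALS OF DEGREE TWO

Claude

*Autonomous unpublished manuscript*

*Abstract. — Let $g$ be an even, strictly convex functional on a Hilbert space, homogeneous of degree two, with a Lipschitz and strongly continuous gradient. Let $\gamma_k$ be its $k$-th Ljusternik-Schnirelmann value on the unit sphere. The gradient method of Kratochvíl and Nečas reaches the level $\gamma_k/k$ from the unit sphere of a suitable $k$-dimensional subspace. We show that no better factor can be guaranteed, even if all initial sets of order at least $k$ in subspaces of a dimension prescribed in advance are allowed. If the max-min values over subspaces are $O(k^{-a})$ with $a>1$, so are the $\gamma_k$. For $a=1$ the $\gamma_k$ may tend to zero arbitrarily slowly.*

*Résumé. — Pour une fonctionnelle paire, strictement convexe, homogène de degré deux, à gradient lipschitzien et fortement continu, la méthode du gradient issue d'une grande sphère convenable atteint le niveau $\gamma_k/k$. Nous montrons que ce facteur est optimal et nous comparons les vitesses de décroissance.*

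## 1. INTRODUCTION

Solutions of the eigenvalue problem

$$\mu x-g'(x)=0$$

on the unit sphere $S$ of a Hilbert space are found at the Ljusternik-Schnirelmann levels $\gamma_1\ge\gamma_2\ge\dots$ of the even functional $g$.

A. Kratochvíl and J. Nečas [5], following J. Nečas [8], compute $\gamma_k$ for convex $g$ by applying a gradient iteration to every point of a symmetric set $K_1$ of order at least $k$. They assume that the minimum of $g$ on $K_1$ is already close to $\gamma_k$. The example they offer, for $k=2$, is a great sphere $K_1=L\cap S$ with $\dim L=k$. For quadratic $g$ a great sphere with minimum $\gamma_k$ exists, by the Courant-Fischer principle. We ask how much of $\gamma_k$ can be reached from such initial sets when $g$ is not quadratic.

The nearest results belong to the theory of widths. Let $g$ be the square of a norm, and let $\beta_k$ be the supremum of its minima on the spheres $L\cap S$, $\dim L=k$. Then $\sqrt{\beta_k}$ is a Bernstein number, and $\sqrt{\gamma_k}$ is at most the corresponding Gelfand number. An inequality of S. V. Pukhov [10], extended to all $s$-numbers by M. Ullrich [14], therefore gives $\gamma_k\le ek\beta_k$. The usual extremal example for that inequality is the embedding $\ell_2\to\ell_\infty$. It shows no loss in our problem, since there $\gamma_k=\beta_k=1/k$.

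J. W. Siegel [12] showed that widths defined by odd images of spheres can decay more slowly than Bernstein widths. His examples are Sobolev and Besov balls based on $L_q$ with $q>2$, and the gap disappears for $q=2$.

We prove the following for functionals that satisfy the hypotheses of [5] and are homogeneous of degree two.

Section 2 gives a subspace showing that $\beta_k\ge\gamma_k/k$. This is the easy half.

Section 3 contains the main result: the factor $k$ is sharp for every $k$. It remains sharp after any number of gradient steps, and for all initial sets of order at least $k$ that span at most $D$ dimensions, where $D$ is arbitrary but fixed before $g$.

Section 4 shows that $\beta_k=O(k^{-a})$ implies $\gamma_k=O(k^{-a})$ for all such functionals if $a>1$. For $a\le1$ it implies no rate of decay at all.

## 2. A LOWER BOUND FOR THE LEVEL REACHED FROM A GREAT SPHERE

Let $H$ be a real separable Hilbert space with unit sphere $S$. Finite dimension is allowed, and then $k\le\dim H$. We write $P_L$ for the orthogonal projection onto $L$.

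We call $g$ *admissible* if it satisfies the hypotheses of [5]. Thus $g$ is even and Fréchet differentiable, $g(0)=0$, the gradient $g'$ takes weakly convergent sequences to convergent ones, and for some $M$

$$0<(g'(x+h)-g'(x),h)\le M\|h\|^2\qquad(h\ne0).$$

We call $g$ *homogeneous* if $g(sx)=s^2g(x)$ for all real $s$.

The order of a compact symmetric set $K\subset S$ is the least $n$ for which there is an odd continuous map $K\to\mathbb R^n\setminus\{0\}$. This is the Krasnosel'skii genus, and it agrees with the order defined by coverings in [5]. We use three standard facts:

- The unit sphere of $\mathbb R^k$ has order $k$.
- Odd continuous maps into $S$ do not lower the order.
- The zero set of an odd continuous map $K\to\mathbb R^n$ has order at least $\operatorname{ord}K-n$.

Let $V_k$ be the family of sets of order at least $k$. Let $V_{k,D}$ consist of those which span at most $D$ dimensions. Put

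$$\gamma_k=\sup_{K\in V_k}\min_K g,\qquad \beta_k=\sup_{\dim L=k}\ \min_{L\cap S}g .$$

For $x\in S$ and $s\ge0$ let

$$\varphi_s(x)=\frac{x+sg'(x)}{\|x+sg'(x)\|}.$$

A *gradient sequence* is a sequence $x_{n+1}=\varphi_{s_n}(x_n)$ with arbitrary $s_n\ge0$. Both iterations of [5] are of this kind. For $z=\varphi_s(x)$ we have

$$s\,(g'(x),z-x)=(\|x+sg'(x)\|+1)\,(1-(x,z))\ge0,$$

so convexity gives

$$g(\varphi_s(x))\ge g(x)\qquad(s\ge0).\tag{2.1}$$

With $\varphi=\varphi_{1/(2M)}$, the best level obtainable from $V_{k,D}$ by the method of [5] is

$$\kappa_{k,D}=\sup_{K\in V_{k,D}}\ \lim_{n\to\infty}\ \min_{x\in K}g(\varphi^n(x)).$$

Since $\varphi$ is odd and continuous, $\beta_k\le\kappa_{k,D}\le\gamma_k$ for $D\ge k$.

If $g$ is also homogeneous, then $p=\sqrt g$ is a norm. It is the support function of

$$B=\{y\in H;\ (x,y)\le p(x)\text{ for all }x\}.$$

The set $B$ is compact. Indeed, it is weakly compact, $g(x)=\frac12(g'(x),x)$ is sequentially weakly continuous, and $\|y-z\|^2\le2p(y-z)$ for $y,z\in B$.

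The proofs in this section combine two known devices. One is the passage from a set to its gradients, which underlies the duality of min-max values (see D. Zhang [15]). The other is a selection of orthogonal vectors; compare the inequality between Gelfand and Bernstein numbers of D. Krieg, E. Novak and M. Ullrich [6, theorem 3.6].

LEMMA 2.1: *Let $g$ be admissible and homogeneous. Every closed subspace $F$ of codimension less than $k$ contains a vector $y\in B$ with $\|y\|^2\ge\gamma_k$.*

*Proof:* Let $K\in V_k$. The odd map $x\mapsto P_{F^\perp}p'(x)$ vanishes at some $x\in K$. Then $y=p'(x)$ lies in $B\cap F$, and $\|y\|\ge(y,x)=p(x)$. Hence $\max_{B\cap F}\|y\|^2\ge\min_Kg$ for every $K\in V_k$. ∎

THEOREM 2.1: *Let $g$ be admissible.*

(i) *For each $K\in V_k$ there is a $k$-dimensional subspace $L$ such that $g(\sqrt k\,x)\ge\min_Kg$ for all $x\in L\cap S$.*

(ii) *Let $g$ be homogeneous as well. Choose $y_j$ successively as a longest vector of $B$ orthogonal to $y_1,\dots,y_{j-1}$, and let $L$ be the span of $y_1,\dots,y_k$. Then*

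$$\beta_k\ \ge\ \min_{L\cap S}g\ \ge\ \Big(\frac1{\gamma_1}+\dots+\frac1{\gamma_k}\Big)^{-1}\ge\ \frac{\gamma_k}k.\tag{2.2}$$

*Proof:* (i) Since $g'$ is odd, we can choose $x_1,\dots,x_k\in K$ successively so that the nonzero vectors $g'(x_j)$ are orthogonal. Let $L$ be their span. For $x\in L\cap S$ there are an index $j$ and a sign such that

$$(\pm\sqrt k\,x,g'(x_j))\ge\|g'(x_j)\|\ge(x_j,g'(x_j)).$$

By convexity, $g(\sqrt k\,x)\ge g(x_j)$.

(ii) Lemma 2.1 gives $\|y_j\|^2\ge\gamma_j>0$. For $x\in L\cap S$ it follows that

$$1=\sum_{j\le k}\frac{(x,y_j)^2}{\|y_j\|^2}\le g(x)\sum_{j\le k}\frac1{\gamma_j}.\qquad∎$$

## 3. CONSTRUCTION OF FUNCTIONALS FOR WHICH THE BOUND IS SHARP

We write $\gamma_k(f)$ for the max-min values of an arbitrary even continuous function $f$ on $S$.

THEOREM 3.1: *Let $2\le k\le D$ and $0<\varepsilon<1$. There exist a finite-dimensional Hilbert space $E$, an admissible homogeneous functional $g$ on $E$, of class $C^\infty$ off the origin, and $\delta>0$ with the following property. If $f$ is even and continuous and $|f-g|\le\delta$ on $S$, then:*

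(i) $1\le\gamma_D(f)\le\gamma_1(f)\le1+\varepsilon$;

(ii) *every $K\in V_{k,D}$ contains a point $x$ such that $f\le(1+\varepsilon)/k$ on the connected component of $x$ in $\{y\in S;\ f(y)\ge f(x)\}$.*

*In particular, no gradient sequence of $g$ starting at the point given by (ii) for $f=g$ exceeds the level $(1+\varepsilon)/k$, and $\kappa_{k,D}\le(1+\varepsilon)\gamma_k/k$.*

The last assertion follows from (i), (ii) and (2.1), because the arcs $s\mapsto\varphi_s(x_n)$ stay in the component.

For the proof we embed a sphere in a Hilbert space so that many scales carry equal weight. Any bounded number of points of the image then resemble branches of a tree, as in M. Gromov's approximation of finite subsets of a hyperbolic space [4].

Fix $d\ge2$. Let $\Sigma$ be the unit sphere of $\mathbb R^d$, and put $\rho(t,s)=\min(|t-s|,|t+s|)$. Choose a smooth function $\psi$ supported in $\{|\xi|<1/2\}$, of norm one in $L^2(\mathbb R^d)$, and set

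$$\psi_{i,t}(\xi)=2^{id/2}\psi(2^i(\xi-t)).$$

Let $H_{d,m}$ be the orthogonal sum of $m$ copies of $L^2(\mathbb R^d)$. For $t\in\Sigma$ and $1\le i\le m$, let $u_i(t)$ be the unit vector $(\psi_{i,t}-\psi_{i,-t})/\sqrt2$ in the $i$-th copy. The maps $u_i$ are odd. With a constant $A\ge1$ independent of $i$ and $m$,

$$(u_i(t),u_i(s))=0\quad\text{if }\rho(t,s)\ge2^{-i},\tag{3.1}$$

$$\|u_i(t)-u_i(s)\|\le A\,2^i|t-s|.\tag{3.2}$$

Define

$$u(t)=\frac1{\sqrt m}\sum_{i=1}^mu_i(t),\qquad p_0(x)=\max_{t\in\Sigma}\,(x,u(t)).$$

The seminorm $p_0$ is at most $1$ on $S$. It equals $1$ on $u(\Sigma)$, a set of order at least $d$.

The next lemma is a form of Ky Fan's alternation theorem [2]. Alternation was used to estimate Bernstein numbers in [1]. We include a short proof.

LEMMA 3.1: *Let $K\in V_k$, $\lambda>0$, and suppose that $\max_{\alpha\le n}|(x,v_\alpha)|>\lambda$ on $K$ for some vectors $v_1,\dots,v_n$. Then there are $x\in K$ and $\alpha_1<\dots<\alpha_k$ with $(-1)^r(x,v_{\alpha_r})>\lambda$ for $r=1,\dots,k$.*

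*Proof:* For $x\in K$ and $\theta\ge\lambda$, delete from the sequence $(x,v_1),\dots,(x,v_n)$ all terms of modulus at most $\theta$. Let $\nu$ be the number of maximal runs of constant sign in what remains, and let $\sigma$ be the sign of the first run. If the assertion fails, then always $\nu\le k-1$, since $K$ is symmetric.

Put $h(x,\theta)=\sigma e_\nu\in\mathbb R^{k-1}$, where $e_\nu$ is the $\nu$-th coordinate vector, and put $h=0$ if nothing remains. The map

$$F(x)=\int_\lambda^\infty h(x,\theta)\,d\theta$$

is odd, and it is continuous by dominated convergence. Deleting terms can change $\sigma$ only by removing the whole first run, which lowers $\nu$. Hence no coordinate of $h(x,\cdot)$ takes both signs. As $h(x,\theta)\ne0$ for $\theta$ near $\lambda$, the map $F$ has no zero. This contradicts $\operatorname{ord}K\ge k$. ∎

LEMMA 3.2: *Let $d$, $D$ and $0<\zeta<1/2$ be given. If $m$ is large enough, then every $K\in V_{k,D}$ in $H_{d,m}$ contains a point with $p_0(x)\le k^{-1/2}+3\zeta$.*

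*Proof:* Let $L$ be the span of $K$. The set $P_Lu(\Sigma)$ has a $\zeta$-net $P_Lu(t_1),\dots,P_Lu(t_n)$ with $n\le(1+2/\zeta)^D$. Thus

$$p_0(x)\le\max_\alpha|(x,u(t_\alpha))|+\zeta\qquad(x\in K).\tag{3.3}$$

This inequality is unaffected by renumbering the $t_\alpha$ or changing their signs.

Call a level $i\le m$ *regular* if none of the numbers $\rho(t_\alpha,t_\beta)$ lies in $[\zeta2^{-i}/A,\ 2^{-i})$. At most $n^2(1+\log_2(A/\zeta))$ levels are not regular. This is at most $\zeta^2m$ once $m$ exceeds a bound independent of $K$.

On a regular level, $\rho(t_\alpha,t_\beta)<2^{-i}$ implies $\rho(t_\alpha,t_\beta)<\zeta2^{-i}/A$. Since $2\zeta/A<1$, this is an equivalence relation between the indices. The resulting partitions become finer as $i$ grows.

In each class of the first regular level, change signs so that all its points lie within $1/4$ of one of them. Then $\rho(t_\alpha,t_\beta)=|t_\alpha-t_\beta|$ inside every class. Since the partitions are nested, we can renumber so that every class on every regular level consists of consecutive integers.

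For each class $C$ on a regular level $i$, choose $\beta\in C$ and put $e_{i,C}=u_i(t_\beta)$. These vectors are orthonormal by (3.1). By (3.2), $\|u_i(t_\alpha)-e_{i,C}\|\le\zeta$ for $\alpha\in C$. Let $C(i,\alpha)$ be the class of $\alpha$, and put

$$v_\alpha=\frac1{\sqrt m}\sum_{i\text{ regular}}e_{i,C(i,\alpha)}.$$

Then

$$\|u(t_\alpha)-v_\alpha\|^2\le2\zeta^2.\tag{3.4}$$

Suppose that $\max_\alpha|(x,v_\alpha)|>k^{-1/2}$ throughout $K$. Lemma 3.1 gives $x\in K$ and $z=\sum_{r=1}^k(-1)^rv_{\alpha_r}$, with $\alpha_1<\dots<\alpha_k$, such that $(x,z)>\sqrt k$. Each class is an interval and the signs alternate, so the coefficient of $e_{i,C}$ in $z$ is $0$ or $\pm m^{-1/2}$. At most $k$ coefficients on each level are nonzero. Hence $\|z\|^2\le k$, a contradiction.

The lemma now follows from (3.3) and (3.4). ∎

*Proof of theorem 3.1:* Put $\eta=\varepsilon/(6k)$ and $c=1/k+\eta$. We first construct $E$ and a convex homogeneous functional $q$ on $E$, positive and smooth off the origin, such that

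$$\gamma_D(q)\ge1,\qquad \max_Sq\le1+\eta,\qquad \min_Kq\le c\quad(K\in V_{k,D}).\tag{3.5}$$

Take $d=D$, a small $\zeta$, and $m$ as in lemma 3.2. Let $w_1,\dots,w_n\in u(\Sigma)$ be a $\zeta$-net of $u(\Sigma)$, and let $E$ be its span. Choose an integer $r\ge1$ with $n^{1/r}\le1+\zeta$, and put

$$q(x)=(1-\zeta)^{-2}\Big(\sum_l(x,w_l)^{2r}\Big)^{1/r}\qquad(x\in E).$$

Since $q\le(1+\zeta)(1-\zeta)^{-2}p_0^2$, the last two inequalities in (3.5) hold for small $\zeta$. For each $t$ there is an $l$ with $(P_Eu(t),w_l)=(u(t),w_l)\ge1-\zeta$. Therefore $q\ge1$ on the image of the odd map $t\mapsto P_Eu(t)/\|P_Eu(t)\|$. This proves (3.5).

We now modify $q$ so that its low values are separated from its high values by a valley. Let $\Phi$ be a smooth convex function on $\mathbb R$ with

$$\Phi(s)=c+2\eta\quad(s\le c+\eta),\qquad\Phi(s)=s\quad(s\ge c+3\eta).$$

Its tangents $as+b$ have $a,b\ge0$. Hence $\|x\|^2\Phi(q(x)/\|x\|^2)$ is a supremum of convex functionals $aq(x)+b\|x\|^2$, and so is convex.

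The Hessian of $q$ is bounded, so $\frac\eta2\|x\|^2-\tau q(x)$ is convex for some $\tau\in(0,1)$. Being even and zero at the origin, this functional is nonnegative. Put

$$g(x)=\|x\|^2\Phi\big(q(x)/\|x\|^2\big)+\eta\|x\|^2-\tau q(x),\qquad\delta=\tau\eta/3.$$

Then $g$ is homogeneous and strongly convex, and it is smooth with bounded Hessian off the origin. It is therefore admissible.

On $S$ we have $q+\eta/2\le g\le1+2\eta$, and hence $q\le f\le1+3\eta$. This gives (i).

Let $K\in V_{k,D}$, and choose $x\in K$ with $q(x)\le c$. On the part of $S$ where $q\le c+\eta$,

$$g=c+3\eta-\tau q.$$

If $y\in S$ and $q(y)=c+\eta$, then $f(y)\le f(x)-\tau\eta+2\delta<f(x)$. The component in (ii) is therefore contained in $\{q<c+\eta\}$. There $f\le c+4\eta\le(1+\varepsilon)/k$. ∎

The failure is not caused by degenerate critical points. By Sard's theorem, for almost every small symmetric operator $Q$ the admissible functional $f(x)=g(x)+(Qx,x)$ has only nondegenerate critical points on $S$. Its critical values are then isolated, as required in [5, section 3]. What fails is the hypothesis on the initial set.

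One functional on an infinite-dimensional space can show the loss for infinitely many $k$.

COROLLARY 3.1: *Let $\dim H=\infty$, $k_1\ge2$ and $0<\varepsilon<1$, and let integers $D(k)\ge k$ be given. There exist an admissible homogeneous $g$ on $H$ and integers $k_1<k_2<\dots$ such that*

$$\frac{\gamma_{k_i}}{k_i}\le\kappa_{k_i,D(k_i)}\le\Big(1+\frac\varepsilon i\Big)\frac{\gamma_{k_i}}{k_i}\qquad(i=1,2,\dots).$$

*Proof:* We choose spaces $E_i$ and functionals $g_i$ inductively. Let $n_i=\sum_{l<i}\dim E_l$. Choose $k_i\ge n_i+2$ and $\varepsilon_i\in(0,1)$ with

$$\frac{1+\varepsilon_i}{k_i-n_i}\le\frac{1+\varepsilon/i}{k_i}.$$

For $i=1$ the given $k_1$ will do. Let $E_i$ and $g_i$ be given by theorem 3.1 for $k_i-n_i$, $D(k_i)$ and $\varepsilon_i$. Since $\dim E_i\ge k_i$, the $k_i$ increase. Choose $\sigma_i>0$ so that $\sigma_ig_i'$ has Lipschitz constant at most $1/i$ and, for $i\ge2$, so that $2\sigma_i\le\sigma_{i-1}/k_{i-1}$.

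Identify $H$ with $\bigoplus E_i$, write $P_i=P_{E_i}$, and put $g(x)=\sum\sigma_ig_i(P_ix)$. The gradient of $g$ is Lipschitz and strictly monotone. It is strongly continuous because its series converges uniformly on bounded sets. Thus $g$ is admissible, and $\gamma_{k_i}\ge\sigma_i$.

Let $K\in V_{k_i,D(k_i)}$. The set $K'$ of its points orthogonal to $E_1,\dots,E_{i-1}$ has order at least $k_i-n_i$. If $P_i$ vanishes somewhere on $K'$, let $x$ be such a point. Otherwise apply theorem 3.1 (ii) to the image of $K'$ under $x\mapsto P_ix/\|P_ix\|$, and let $x\in K'$ be a preimage of the point obtained.

Along a gradient sequence $(x_n)$ starting at $x$, zero components remain zero. If $P_ix\ne0$, homogeneity shows that $P_ix_n/\|P_ix_n\|$ is a gradient sequence of $g_i$. Also $\sigma_lg_l(y)\le2\sigma_{i+1}\|y\|^2$ for $l>i$. Hence for every $l$,

$$\sigma_lg_l(P_lx_n)\le\Big(1+\frac\varepsilon i\Big)\frac{\sigma_i}{k_i}\,\|P_lx_n\|^2.$$

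Summing over $l$ gives the upper bound. The lower bound follows from (2.2). ∎

## 4. COMPARISON OF THE RATES OF DECAY

In this section $\dim H=\infty$. We compare $\gamma_k$ with the best initial level $\beta_k$ as $k\to\infty$.

THEOREM 4.1: *For each $a>1$ there is a constant $C_a$ such that every admissible homogeneous $g$ satisfies*

$$\sup_kk^a\gamma_k\le C_a\sup_kk^a\beta_k.$$

THEOREM 4.2: *For each sequence of positive numbers $\omega_k\to0$ there is an admissible homogeneous $g$ with $\beta_k=O(1/k)$ and $\gamma_k\ge\omega_k$ for all $k$.*

Theorem 4.1 follows from lemma 2.1 by a dyadic argument of a kind familiar in the local theory of Banach spaces. The same threshold occurs in the work of V. Milman and G. Pisier on volumes and entropy [7]. The new part is theorem 4.2. It concerns $\beta_k$ only, and we do not claim it for $\kappa_{k,D}$.

We use Pisier's theorem [9, theorem 7.13] in the following form. For each $\theta>1/2$ there is a constant $C$ with this property: for every symmetric convex body $B_0$ in an $n$-dimensional space there is a centred ellipsoid $\mathcal E$ such that, for $1\le l\le n$,

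$$B_0\cap F_l\subset C(n/l)^\theta\mathcal E,\qquad \mathcal E\subset C(n/l)^\theta B_0+G_l,\tag{4.1}$$

with suitable subspaces satisfying $\operatorname{codim}F_l<l$ and $\dim G_l<l$.

*Proof of theorem 4.1:* Assume that $\beta_j\le j^{-a}$ for all $j$. Fix $\theta\in(1/2,a/2)$ and an even $k$. The constants below depend only on $a$.

Projections onto an increasing sequence of finite-dimensional subspaces with dense union converge uniformly on compact sets. It therefore suffices to estimate $\gamma_{3k}$ for the restriction of $g$ to a subspace of dimension $2^Rk$, uniformly in $R\ge2$. Restriction does not increase the $\beta_j$. We take this subspace as $H$.

Let $F\subset H$ have dimension $n$ divisible by $4$. Apply (4.1) to $B_0=P_FB$, whose support function on $F$ is $p$. Write $F=F'\oplus F''$, where $F'$ is spanned by the $n/2$ longest axes of $\mathcal E$ and $F''$ by the others. Let $\lambda$ be the shortest semiaxis in $F'$.

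The space $F'\cap G_{n/4}^\perp$ has dimension at least $n/4$. On it, the second inclusion in (4.1) gives $\lambda\|x\|\le C4^\theta p(x)$. Hence $\lambda^2\le C_1n^{-a}$. The first inclusion now gives

$$\|P_{F''}y\|^2\le C_2(n/l)^{2\theta}n^{-a}\qquad(y\in B,\ P_Fy\in F_l).\tag{4.2}$$

Start with $F=H$ and repeat the construction with $F'$ in place of $F$. We obtain an orthogonal decomposition $H=H_0\oplus H_1\oplus\dots\oplus H_R$, where $\dim H_0=k$ and $H_s$ is the space $F''$ belonging to $n=2^sk$.

At stage $s$ take $l=\lceil k/s^2\rceil$. The conditions $P_{H_0}y=0$ and $P_Fy\in F_l$ at all stages define a subspace of codimension at most $k+k\sum s^{-2}<3k$. By lemma 2.1 and (4.2),

$$\gamma_{3k}\le C_2k^{-a}\sum_{s\ge1}s^{4\theta}2^{(2\theta-a)s}=C_3k^{-a}.$$

The theorem follows, since the $\gamma_k$ are nonincreasing and $\gamma_1=\beta_1$. ∎

In lemma 3.2 the dimension of the subspace is fixed before $m$. For theorem 4.2 we need an estimate valid in all dimensions at once.

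LEMMA 4.1: *For each $d\ge2$ there is an $m=m(d)$ with the following property. Let $T$ be a finite-rank linear contraction from $H_{d,m}$ into a Hilbert space, and let $0<\delta\le1$. If $t_1,\dots,t_n\in\Sigma$ satisfy*

$$\|Tu(t_\alpha)\|\ge\delta,\qquad\|Tu(t_\alpha)\pm Tu(t_\beta)\|\ge\delta\quad(\alpha\ne\beta),\tag{4.3}$$

*then $n\le9\delta^{-2}e^{1/\delta}\|T\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.*

*Proof:* Put $\delta_0=4A/\sqrt m$. Choose $m$ so large that $\delta_0\le1$ and $2(3/\delta)^d\le e^{1/\delta}$ for all $\delta\in(0,\delta_0]$. Let $\Lambda=\max(1,\delta_0/\delta)$.

We remove the points one at a time. Among those remaining, take a pair $t_\alpha,t_\beta$ at the least $\rho$-distance $r$, which is positive by (4.3). After a change of sign, $|t_\alpha-t_\beta|=r$. Call the part of $u(t)$ on the levels with $2^ir<1/\Lambda$ its head, and the rest its tail. By (3.2), the squared distance between the two heads is at most

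$$\frac{4A^2}{3m\Lambda^2}\le\frac{\delta^2}{12}.$$

By (4.3), one of the two tails, say the tail $w_\alpha$ of $u(t_\alpha)$, has $\|Tw_\alpha\|\ge\delta/3$. Remove $t_\alpha$. For the last point put $w_\alpha=u(t_\alpha)$.

Fix a level $i$, and consider the points whose $w_\alpha$ contains this level. Any two of them have $\rho$-distance at least $2^{-i}/\Lambda$, by the minimality of $r$ when the earlier one was removed.

If $\Lambda=1$, their vectors $u_i(t_\alpha)$ are orthonormal by (3.1). If $\Lambda>1$, then $\delta<\delta_0$ and $\Lambda\le1/\delta$. Comparison of volumes then shows that each row of their Gram matrix has at most

$$2(1+2\Lambda)^d\le2(3/\delta)^d\le e^{1/\delta}$$

nonzero entries. In both cases the Gram matrix has norm at most $e^{1/\delta}$.

Averaging over the levels, we see that the operator $W:(c_\alpha)\mapsto\sum c_\alpha w_\alpha$ on $\mathbb R^n$ has $\|W\|^2\le e^{1/\delta}$. Therefore

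$$n\delta^2/9\le\|TW\|_{HS}^2\le e^{1/\delta}\|T\|_{HS}^2.\qquad∎$$

We pass from this counting estimate to a single vector by Gaussian chaining, following ideas of E. Gluskin [3] and M. Talagrand [13]. The tool is Šidák's inequality [11]: the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

*Proof of theorem 4.2:* Identify $H$ with $\bigoplus_{d\ge2}H_{d,m(d)}$. Let $U_d$ be the set $u(\Sigma)$ in the $d$-th summand, and let $U=\bigcup U_d$. We claim that every $k$-dimensional subspace $L$ contains a unit vector $x$ with

$$\sup_{y\in U}\,(x,y)\le30/\sqrt k.\tag{4.4}$$

The restrictions $T_d$ of $P_L$ to the summands satisfy $\sum\|T_d\|_{HS}^2=k$. For $s\ge1$ and each $d$, take a maximal system, possibly empty, satisfying (4.3) with $T=T_d$ and $\delta=2^{-s}$. Let $Z_s$ consist of $0$ and all the vectors $\pm T_du(t_\alpha)$. By maximality, $Z_s$ is a $2^{-s}$-net for $P_LU$. By lemma 4.1 it has at most $18\cdot4^se^{2^s}k$ nonzero elements. Put $Z_0=\{0\}$.

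For each nonzero $z\in Z_s$ choose $z'\in Z_{s-1}$ with $\|z-z'\|\le2^{1-s}$, and consider the slab

$$\{x\in L;\ |(x,z-z')|\le6\cdot2^{-s/2}\}.$$

Let $\mu$ be the standard Gaussian measure on $L$. The measure of this slab is at least

$$1-e^{-9\cdot2^{s-1}}\ge\exp\big(-2e^{-9\cdot2^{s-1}}\big).$$

By Šidák's inequality, the intersection $\Omega$ of all the slabs satisfies

$$\mu(\Omega)\ge\exp\Big(-36k\sum_{s\ge1}4^se^{-7\cdot2^{s-1}}\Big)\ge e^{-k/7}.$$

On the other hand,

$$\mu\{\|x\|^2\le k/4\}\le e^{3k/8}\int e^{-3\|x\|^2/2}\,d\mu=e^{3k/8}2^{-k}<e^{-k/7}.$$

So $\Omega$ contains a vector $x$ with $\|x\|>\sqrt k/2$. Following the chain $z,z',\dots,0$ gives

$$|(x,z)|\le6\sum_{s\ge1}2^{-s/2}<15\qquad\Big(z\in\bigcup_s Z_s\Big).$$

Every point of $P_LU$ is a limit of such points $z$. Normalizing $x$ proves (4.4).

It remains to produce an admissible functional. Since $g$ may be multiplied by a constant, assume that $\omega_k\le1/2$. The set

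$$Y=\{0\}\cup\bigcup_{k\ge1}\sqrt{2\omega_k}\,U_{k+1}$$

is compact and symmetric, and it lies in the unit ball. Put

$$p_1(x)=\max_{y\in Y}\,(x,y),\qquad G(x)=\inf_{z\in H}\big(p_1(z)^2+\|x-z\|^2\big).$$

The Moreau envelope $G$ is convex and homogeneous, its gradient has Lipschitz constant at most $2$, and $\frac12p_1^2\le G\le p_1^2$.

Since $Y$ is compact and the seminorm $\sqrt G$ is at most $p_1$, the functional $G$ is sequentially weakly continuous. The standard inequality for convex functionals with Lipschitz gradient,

$$\tfrac14\|G'(x_n)-G'(x)\|^2\le G(x_n)-G(x)-(G'(x),x_n-x),$$

then shows that $G'$ is strongly continuous. Consequently, for an orthonormal basis $(e_j)$ of $H$, the functional

$$g(x)=G(x)+\sum_j\frac{(x,e_j)^2}j$$

is admissible and homogeneous.

On $U_{k+1}\in V_k$ we have $g\ge\omega_k$, so $\gamma_k\ge\omega_k$. A subspace of dimension $2k$ contains a $k$-dimensional subspace orthogonal to $e_1,\dots,e_k$. Applying (4.4) to it gives $\beta_{2k}\le901/k$. ∎

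COROLLARY 4.1: *There are compact operators $T$ from a Hilbert space into a Banach space whose Bernstein numbers are $O(k^{-1/2})$, while the sphere embedding widths and manifold widths (see [12]) of the image of the unit ball exceed any prescribed null sequence.*

*Proof:* Let $T:H\to C(Y)$ be given by $Tx=(x,\cdot)$, so that $\|Tx\|=p_1(x)$. It is compact by the Arzelà-Ascoli theorem, and (4.4) bounds its Bernstein numbers. For $d=k+1$, the odd map $t\mapsto Tu(t)$ shows that the $k$-th sphere embedding width is at least $\sqrt{2\omega_k}$. The manifold width is no smaller [12, proposition 1]. A suitable choice of $(\omega_k)$ and a rescaling of $T$ finish the proof. ∎
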